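# Multivariate Feature Extraction and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many features are needed to represent the joint distribution of several variables when each variable has its own feature extractor and the features are combined multilinearly. For $n$ samples of a weakly dependent source with total correlation $I$, we show that the optimal dimension is $\exp\{n(\Omega+o(I))\log(1/I)\}$. The coefficient $\Omega$ depends only on the norms of the orthogonal dependence components, but it is not their sum in general. It is the rank exponent of a hypergraph tensor when the model is symmetric in the samples, and the approximate rank exponent of that tensor when the model is unrestricted. For symmetric models of three equally correlated bits, $\Omega=\omega I/3$, where $\omega$ is the exponent of matrix multiplication. Separate treatment of pairwise components is optimal exactly when they form a bipartite graph.**

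## I. Introduction

The dependence between two variables can be represented by an inner product of features, and the modal decomposition gives the best such representation in mean square [1]. Xu and Zheng [2] extended this approach to more variables. They split the joint dependence into orthogonal components and represented each component by its own features. This program was continued in [3], [4].

In [2], the triple $(X,S,Y)$ is still handled as a pair, since one extractor reads $X$ and the other reads $(S,Y)$. Moreover, the guarantee for inference requires the total dependence to be small. Two questions remain. How many features are needed when each variable is processed separately, and many weak dependences add up to a strong one? Does the orthogonal decomposition determine this number?

In this paper, we answer both questions for any number of variables. The norms of the components determine the growth rate of the dimension to first order. However, the costs of the components do not add. For example, let three bits $x_1,x_2,x_3\in\{\pm1\}$ have the distribution

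$$P(x_1,x_2,x_3)=\tfrac18\big(1+\rho(x_1x_2+x_2x_3+x_1x_3)\big).\tag{1}$$

Let $k_n^{\rm sym}$ be the least feature dimension of a model that approximates $P^n$ in total variation and is symmetric in the $n$ samples. We prove that

$$\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \frac{\log k_n^{\rm sym}}{n\rho^2\log(1/\rho)}=\omega,\tag{2}$$

where $\omega$ is the exponent of matrix multiplication. Adding the costs of the three components would give $3$. Strassen [5] showed that $\omega<3$, and a recent preprint [6] gives $\omega\le9/4$. Thus fast matrix multiplication yields smaller features, and no other saving is available to symmetric models.

For nonnegative features, the corresponding rate is Wyner's common information [7] and its multivariate extension [8]; see [9]. For (1), that rate is at least of order $\rho$, so signs are essential. The usual lower bounds for signed features merge the variables into two groups, which cannot give a constant above $2$ in (2). We are not aware of an earlier characterization for signed features of three or more variables.

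Hypergraph tensors and their relation to matrix multiplication are studied in [10]–[12], and tensors correlated with matrix multiplication in [13]. Our construction combines the square root truncation of [14] with the coupled cluster expansion [15]. Its sparse terms resemble those in [16]. Our converse uses analytic families of test functions [17], color coding [18], and the roots of unity in Good's formula for cumulants [19]. Moment comparison has been used for lower bounds on $L_p$ approximation in [20].

## II. Notations

### A. Dependence Components

Let $X_1,\dots,X_m$ have joint distribution $P$ on finite alphabets of size at least two. Assume that every marginal probability is at least $\alpha>0$. The symbol $C$ and the constants in $O(\cdot)$ depend only on $m$ and $\alpha$, and $C$ may change from line to line. Logarithms are natural.

The metric distribution is $R\triangleq\prod_vP_{X_v}$, or $R^n$ for functions of $n$ samples. We write $\langle f,g\rangle\triangleq\mathbb E_R[fg]$, without complex conjugation, and $\|f\|_p$ for the $L_p$ norm, with $\|f\|\triangleq\|f\|_2$. For functions of one sample, $\|f\|_\infty\le C\|f\|$.

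For each variable, fix a real orthonormal basis of features that contains the constant $1$. A *monomial* is a product of one basis feature per variable. Its *support* is the set of variables with a nonconstant factor. Let $\mathcal F_B$ be the span of the monomials with support $B\subseteq[m]$. These spaces are mutually orthogonal.

**Definition 1.** *Let $\ell\triangleq P/R$ and $\mathcal E\triangleq\{B\subseteq[m]:|B|\ge2\}$. The dependence component $h_B$ is the projection of $\ell$ onto $\mathcal F_B$, so that $\ell=1+\sum_{B\in\mathcal E}h_B$. We set*

$$\epsilon\triangleq\|\ell-1\|,\qquad I_B\triangleq\tfrac12\|h_B\|^2,\qquad\mathbf I\triangleq(I_B)_{B\in\mathcal E},\qquad I\triangleq\sum_{B\in\mathcal E}I_B=\tfrac12\epsilon^2.$$

A set $U\subseteq[m]$ *splits* $B$ if $B$ meets both $U$ and its complement. For $a\in[0,\infty)^{\mathcal E}$, let

$$\operatorname{cut}(a)\triangleq\max_U\sum_{B:\,U\text{ splits }B}a_B.$$

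By Taylor expansion, the total correlation $D(P\|R)$ is $I+O(\epsilon^3)$. Likewise, the largest mutual information between two complementary groups of variables is $\operatorname{cut}(\mathbf I)+O(\epsilon^3)$.

### B. Multilinear Models

We write $x^{(i)}=(x_{1,i},\dots,x_{m,i})$ for the $i$-th sample and $x_v^n$ for the $n$ observations of variable $v$.

**Definition 2.** *A model of dimension $k$ is a function*

$$A=\sum_{l=1}^k\prod_{v=1}^mf_{v,l}(x_v^n),$$

*where the features $f_{v,l}$ are arbitrary. Its error is $\|A-\ell^{\otimes n}\|_1=\sum|R^nA-P^n|$. It is symmetric if $A$ is invariant under permutations of $x^{(1)},\dots,x^{(n)}$. The least dimensions of a model and of a symmetric model with error at most $\eta$ are denoted by $k_n(\eta)$ and $k_n^{\rm sym}(\eta)$.*

The individual features of a symmetric model need not be symmetric. We allow complex features. This does not affect growth rates, because $\operatorname{Re}A$ is a real model of dimension at most $2^mk$ with no larger error.

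If the error is $\eta<1$, the distribution proportional to $R^n(\operatorname{Re}A)_+$ is within $2\eta$ of $P^n$ in $\ell_1$. Decisions based on it have excess risk at most $2\eta$ for every loss in $[0,1]$, whichever variables are observed.

### C. Tensors

The rank of an $m$-way complex tensor is the least number of product tensors that sum to it. Applying a linear map to each of the $m$ factors cannot increase rank. For tensors, $\langle\cdot,\cdot\rangle$ is the sum of entrywise products and $\|\cdot\|$ is the Frobenius norm. We set

$$\operatorname{rank}_\delta G\triangleq\min\{\operatorname{rank}H:\|H-G\|\le\delta\|G\|\}.$$

## III. Hypergraph Tensors and Their Exponents

**Definition 3.** *For positive integers $D=(D_B)_{B\in\mathcal E}$, the hypergraph tensor is*

$$G(D)\triangleq\sum_{(i_B)\in\prod_B[D_B]}\ \bigotimes_{v=1}^me_{(i_B)_{B\ni v}},$$

*where the $e$'s are standard basis vectors. For $a\in[0,\infty)^{\mathcal E}$, its exact and approximate exponents are*

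$$\Omega(a)\triangleq\lim_{t\to\infty}\frac{\log\operatorname{rank}G(\lceil e^{ta}\rceil)}t,\qquad\tilde\Omega(a)\triangleq\lim_{t\to\infty}\frac{\log\operatorname{rank}_{1/2}G(\lceil e^{ta}\rceil)}t.$$

Thus the variables in $B$ share one index with $D_B$ values, and $\|G(D)\|^2=\prod_BD_B$. For $m=3$ and $D_{\{1,2,3\}}=1$, this is the matrix multiplication tensor. With weight $1$ on each pair and $0$ on the triple, $\Omega$ is therefore $\omega$. We write $\tilde\omega$ for the corresponding value of $\tilde\Omega$.

To analyze the approximate exponent, we use

$$\nu(D)\triangleq\inf_H\frac{\operatorname{rank}(H)\,\|H\|^2\,\|G(D)\|^2}{|\langle H,G(D)\rangle|^2},\tag{3}$$

where the infimum is over tensors with nonzero denominator. Appendix A proves the following properties.

**Proposition 1.** *The limits in Definition 3 exist. Let $(\mu(D),\Omega^*)$ be either $(\operatorname{rank}G(D),\Omega)$ or $(\nu(D),\tilde\Omega)$.*

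*(a) For $0<\delta<1$, $\operatorname{rank}_\delta G(D)\le2\nu(D)/\delta^2$.*

*(b) The function $\mu$ is nondecreasing, and $t^{-1}\log\mu(\lceil e^{ta}\rceil)\to\Omega^*(a)$. The function $\Omega^*$ is nondecreasing, positively homogeneous and subadditive. Moreover,*

$$\operatorname{cut}(a)\le\tilde\Omega(a)\le\Omega(a)\le\sum_Ba_B.\tag{4}$$

*(c) For each $a$, there is $w\in[0,1]^{\mathcal E}$ with $\sum_Bw_Ba_B=\Omega^*(a)$ and*

$$\mu(D)\ge\prod_BD_B^{w_B}\quad\text{for all }D.\tag{5}$$

## IV. Dimension of Multivariate Features

Our main result reduces the feature dimension to these exponents.

**Theorem 1.** *There are $\epsilon_0,C>0$, depending only on $m$ and $\alpha$, with the following property. If $0<\epsilon\le\epsilon_0$ and $0<\eta<1$, then for all sufficiently large $n$,*

$$-CI\log\log\frac1I\ \le\ \frac1n\log k_n^{\rm sym}(\eta)-\Omega(\mathbf I)\log\frac1I\ \le\ CI,$$

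$$-CI\log\log\frac1I\ \le\ \frac1n\log k_n(\eta)-\tilde\Omega(\mathbf I)\log\frac1I\ \le\ CI.$$

A uniformly random $U$ splits each $B$ with probability at least $1/2$. By (4), both exponents therefore lie in $[I/2,I]$, and the error terms are of lower order. The range of $\eta$ cannot be enlarged, since the zero model has error $1$.

For the source (1), each pair has $I_B=\rho^2/2$ and the triple has $I_B=0$. This gives the first consequence.

**Corollary 1.** *For the source (1) and every $\eta\in(0,1)$, identity (2) holds. With $k_n(\eta)$ in place of $k_n^{\rm sym}(\eta)$, the limit is $\tilde\omega\in[2,\omega]$.*

The next two results apply to both kinds of model.

**Corollary 2.** *Let $m=3$. Let $a\ge b\ge c$ be the values of $I_B$ on the pairs, and let $d$ be its value on the triple. Then $\operatorname{cut}(\mathbf I)=a+b+d$, and*

$$\operatorname{cut}(\mathbf I)\le\tilde\Omega(\mathbf I)\le\Omega(\mathbf I)\le\operatorname{cut}(\mathbf I)+(\omega-2)c\le\frac\omega2\operatorname{cut}(\mathbf I).$$

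*If $c\le0.31\,b$, both exponents equal $\operatorname{cut}(\mathbf I)$.*

For the upper bound, apply subadditivity and (4) to $(c,c,c,0)+(a-c,b-c,0,d)$. For the last statement, use $(b,b,c,0)+(a-b,0,0,d)$ instead. Multiplying $N\times N^{0.31}$ by $N^{0.31}\times N$ matrices has rank $N^{2+o(1)}$ [21], so the first summand has exponent $2b$.

With $\omega\le9/4$ [6], the leading coefficient for every triple is thus known within a factor $9/8$. When one pair is sufficiently weaker than the other two, its dependence is represented at no first-order cost.

**Corollary 3.** *If some $U$ splits every $B$ with $I_B>0$, then $\tilde\Omega(\mathbf I)=\Omega(\mathbf I)=I$. If all nonzero components are pairwise and their graph is not bipartite, then $\tilde\Omega(\mathbf I)\le\Omega(\mathbf I)<I$.*

The first statement follows from (4). For the second, the tensor of an odd cycle of length $s$, with dimension $2$ on each edge, has rank at most $2^s-1$ [12]. Separate a small multiple of such a cycle from $\mathbf I$ and apply subadditivity.

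**Remark 1.** For a weakly dependent triple $(X,S,Y)$, the Markov component in [2] carries information $I_{XS}$ and the conditional component carries $I_{XY}+I_{XSY}$, up to $O(\epsilon^3)$. The set $\{X\}$ splits all three, so their costs add. Additivity fails once the dependence between $S$ and $Y$ closes the triangle. In [2], that dependence is absorbed into the metric distribution.

**Remark 2.** Theorem 1 concerns the size of multilinear representations. It does not address nonlinear combinations of features or learning from data. We do not prove that $\tilde\Omega=\Omega$ in general, so symmetry may have a cost outside the exact cases above.

## V. Construction and Converse

### A. Feature Construction

We expand $\sqrt\ell^{\,\otimes n}$ and keep the terms in which component $B$ acts on at most about $nI_B/2$ samples. The variables in $B$ must agree on which samples these are. This is the shared index of a hypergraph tensor. Squaring the result gives the upper bounds in Theorem 1, as shown in Appendix B.

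**Proposition 2.** *For small $\epsilon>0$, there are symmetric models with error tending to zero and dimension at most $\exp\{n[\Omega(\mathbf I)\log(1/I)+CI]\}$ for large $n$. The same holds for unrestricted models with $\tilde\Omega$ in place of $\Omega$.*

### B. Converse

The main difficulty is that a model with small $L_1$ error can have a very large $L_2$ error. Its coefficients need not resemble those of $\ell^{\otimes n}$. We use three lemmas, proved in Appendices C–E. The first removes the largest values of a model.

**Lemma 1.** *Suppose that a model of dimension $k$ has error at most $\eta<1$, and let $\Gamma\triangleq2m/(1-\eta)$. Then some model $A$ of dimension $k$ has error at most $(1+\eta)/2$ and satisfies $\|A\|_1\le2$ and $\|A\|_\infty\le2(\Gamma k)^m$. It is symmetric if the original model is.*

The second shows that a model of small dimension has small high-order coefficients. From now on, $w$ is the vector in Proposition 1(c) for $a=\mathbf I$. It is chosen for $\Omega$ in the symmetric case and for $\tilde\Omega$ in the unrestricted case.

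**Lemma 2.** *Let $A$ be a model of dimension $k\ge1$, and let $q>2$ and $1/p+1/q=1$. Let $N_1,\dots,N_M\subseteq[n]$ be disjoint and nonempty, and let $\Phi_t$ be a monomial with support $B_t\in\mathcal E$. In the symmetric case, assume only that $A$ is invariant under permutations of the samples within each $N_t$. Then*

$$\Big|\Big\langle A,\prod_{t=1}^M\sum_{i\in N_t}\Phi_t(x^{(i)})\Big\rangle\Big|\le\sqrt k\,\|A\|_p\prod_{t=1}^M\Big(Cq^{m/2}|N_t|^{(1-w_{B_t})/2}\Big).\tag{6}$$

The third says that a slowly growing analytic function cannot follow a fast oscillation. We write $\mathrm i$ for the imaginary unit.

**Lemma 3.** *Let $\beta,\tau\in\mathbb R$ and $\eta'<1$. For an unbounded set of integers $n$, let $F_n$ be entire functions with $|F_n(z)|\le2e^{n\beta\operatorname{Re}z}$ on $0\le\operatorname{Re}z\le1$. If*

$$\limsup_n|F_n(\mathrm iu/n)-e^{\mathrm i\tau u}|\le\eta'\quad\text{for every }u\in\mathbb R,$$

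*then $\beta\ge\tau$.*

Appendix F pairs the model with an analytic family of test functions and combines these lemmas to obtain the lower bounds in Theorem 1.

## Appendix

### A. Proof of Proposition 1

Write $G=G(D)$.

*Part (a).* Take $H$ in (3), scaled so that $\langle H,G\rangle=\|G\|^2$. For each $B$ and $i\in[D_B]$, independently choose unit complex numbers $(\theta_{B,i,v})_{v\in B}$, uniformly subject to having product $1$. In factor $v$, multiply the basis vector indexed by $(i_B)_{B\ni v}$ by $\prod_{B\ni v}\theta_{B,i_B,v}$. Then apply an independent uniform permutation to each $[D_B]$, the same one in all factors.

These operations preserve rank and norm. The phases make every entry outside the support of $G$ have mean zero, and the permutations equalize the other means. Hence the random tensor has mean $G$.

The average of $N$ independent copies has mean squared error at most $\|H\|^2/N$. Take $N=\lceil\|H\|^2/(\delta^2\|G\|^2)\rceil$. Since $\|H\|\ge\|G\|$, rounding up costs at most a factor $2$. Taking the infimum over $H$ proves (a).

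If $\|H-G\|\le\|G\|/2$, then $|\langle H,G\rangle|^2\ge\frac34\|H\|^2\|G\|^2$. Together with (a), this gives

$$\tfrac34\nu(D)\le\operatorname{rank}_{1/2}G\le8\nu(D).\tag{7}$$

*Part (b).* View $G$ as a matrix whose rows are indexed by the factors in $U$. It has $N_U=\prod_{U\text{ splits }B}D_B$ nonzero singular values, all equal. The nuclear norm of $H$ as such a matrix is at most $\sqrt{\operatorname{rank}H}\,\|H\|$. Thus $\nu(D)\ge N_U$. Taking $H=G$ in (3), we obtain

$$N_U\le\nu(D)\le\operatorname{rank}G\le\prod_BD_B.\tag{8}$$

Rank is nondecreasing in $D$ by restriction. For $\nu$, let $D'\le D$ and $\vartheta=\prod_BD'_B/D_B$. Restrict each $[D_B]$ to an independent uniform subset of size $D'_B$, obtaining $H'$ and $G'$. Each entry survives with probability at most $\vartheta$, with equality on the support of $G$. Therefore

$$\vartheta|\langle H,G\rangle|=|\mathbb E\langle H',G'\rangle|\le\sqrt{\frac{\operatorname{rank}H}{\nu(D')}}\,\|G'\|\,\mathbb E\|H'\|\le\vartheta\sqrt{\frac{\operatorname{rank}H}{\nu(D')}}\,\|G\|\|H\|,$$

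and so $\nu(D')\le\nu(D)$.

Kronecker products show that $\mu(DD')\le\mu(D)\mu(D')$ in both cases. Hence $f(a)=\log\mu(\lceil e^a\rceil)$ is nonnegative, nondecreasing and subadditive. By Fekete's lemma, $f(ta)/t$ converges to its infimum over $t>0$. By (7), the limit is $\Omega^*(a)$ in both cases. It is homogeneous and inherits monotonicity and subadditivity. Now (8) gives (4).

*Part (c).* The function $b\mapsto\Omega^*(b_+)$ is sublinear on $\mathbb R^{\mathcal E}$. By the Hahn–Banach theorem, it dominates a linear functional $w$ that agrees with it at $a$. Evaluating at the positive and negative unit vectors gives $0\le w_B\le1$. Finally,

$$\sum_Bw_B\log D_B\le\Omega^*(\log D)\le f(\log D)=\log\mu(D).\qquad\square$$

### B. Proof of Proposition 2

In this proof, $B$ ranges over all nonempty subsets of $[m]$. For singletons, $h_B=0$ and $I_B=0$. A singleton index in $G(D)$ only attaches a fixed vector to one factor, so it does not affect exact or approximate rank.

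*1) Expansion.* Let $\psi=\sqrt\ell=1+(\ell-1)/2+O(\epsilon^2)$. Let $\psi_B$ be its projection onto $\mathcal F_B$, and let $c=\mathbb E_R\psi$. Then $c\le1$ and $c=1+O(\epsilon^2)$. Define $\gamma_B$ recursively by

$$\psi_B=c\sum_{\pi\text{ a partition of }B}\ \prod_{B'\in\pi}\gamma_{B'}.$$

By induction, $\gamma_B\in\mathcal F_B$ and $\gamma_B=h_B/2+O(\epsilon^2)$. For complex $z=(z_B)$, put

$$\psi_z=c\sum_\pi\prod_{B\in\pi}z_B\gamma_B,$$

where $\pi$ now ranges over all collections of disjoint nonempty sets, including the empty collection. When all $z_B=1$, we have $\psi_z=\psi$ and $\|\psi\|=1$.

If all $|z_B|\le2$, the projection of $\psi_z$ onto $\mathcal F_B$ is $z_Bh_B/2+O(\epsilon^2)$. Its constant part is always $c$. By orthogonality,

$$\|\psi_z\|^2=1+\tfrac12\sum_B(|z_B|^2-1)I_B+O(\epsilon^3).\tag{9}$$

*2) Truncation.* Write $\psi_z^{\otimes n}=\sum_j\Psi_j\prod_Bz_B^{j_B}$. There are polynomially many indices $j$, and each $\Psi_j$ is symmetric. Retain $j$ if

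$$j_B\le n(I_B/2+\epsilon^{9/4})\quad\text{for all }B.\tag{10}$$

Suppose that (10) fails for some $B$. Apply Cauchy's estimate with $|z_B|^2=e^{\sqrt\epsilon}$ and all other moduli equal to $1$. By (9),

$$\|\Psi_j\|^2\le\exp\{-\sqrt\epsilon\,j_B+n\sqrt\epsilon\,I_B/2+Cn\epsilon^3\}\le\exp\{-n(\epsilon^{11/4}-C\epsilon^3)\}.$$

For small $\epsilon$, the sum $\Psi$ of the retained terms therefore satisfies $\|\Psi-\psi^{\otimes n}\|\to0$.

*3) Factorization.* Fix a retained $j$, and note that $|j|\triangleq\sum_Bj_B\le Cn\epsilon^2$. We have

$$\Psi_j=c^n\sum_{(S_B)}\prod_B\prod_{i\in S_B}\gamma_B(x^{(i)}).$$

Here $S_B\subseteq[n]$ has size $j_B$, and $S_B\cap S_{B'}=\varnothing$ whenever $B\ne B'$ and $B\cap B'\ne\varnothing$.

Expand each $\gamma_B$ in monomials. The coefficients are $O(\epsilon)$. Let the index of $B$ consist of $S_B$ and one monomial of $\mathcal F_B$ for each sample in $S_B$. The number of its values is

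$$D_B=\binom n{j_B}(\dim\mathcal F_B)^{j_B}\le(C/\epsilon^2)^{j_B}e^{n\epsilon^2},\tag{11}$$

where we used $\binom ns\epsilon^{2s}\le e^{n\epsilon^2}$.

Define a linear map $\Lambda_v$ on the $v$-th factor of $G(D)$ as follows. A basis vector maps to zero if the sets $S_B$ with $B\ni v$ are not pairwise disjoint. Otherwise it maps to the product of the specified basis features of $x_v^n$, times the coefficients belonging to those $B$ with $\min B=v$. Every disjointness constraint is checked by some variable. Hence

$$\Psi_j=c^n(\Lambda_1\otimes\dots\otimes\Lambda_m)G(D).\tag{12}$$

By (10) and (11), $\log D_B\le n[\frac12I_B\log(1/I)+CI]$. Proposition 1(b) then gives, uniformly in the retained $j$,

$$\log\mu(D)\le n\big[\tfrac12\Omega^*(\mathbf I)\log(1/I)+CI\big]+o(n).\tag{13}$$

*4) Symmetric models.* By (12), $\Psi_j$ is a model of dimension at most $\operatorname{rank}G(D)$. The model $\Psi^2$ is symmetric, and its dimension is at most the square of that of $\Psi$. So (13) gives the required dimension. Its error satisfies

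$$\|\Psi^2-\ell^{\otimes n}\|_1\le\|\Psi-\psi^{\otimes n}\|\,\|\Psi+\psi^{\otimes n}\|\to0.$$

*5) Unrestricted models.* Each $\Lambda_v$ sends basis vectors to multiples of members of an orthonormal family. At most $C^{|j|}$ basis vectors have a nonzero image along any one member. Indeed, that member involves at most $|j|$ samples, and each has at most $C$ choices of a set $B$ and a monomial.

It follows that $\bigotimes_v\Lambda_v$ has operator norm at most $(C\epsilon)^{|j|}$. By (11), its product with $\|G(D)\|$ is at most $e^{C_1n\epsilon^2}$ for a constant $C_1>0$.

In (12), replace $G(D)$ by an approximation of relative error $e^{-2C_1n\epsilon^2}$. By Proposition 1(a), rank $2\nu(D)e^{4C_1n\epsilon^2}$ suffices. The total change in $\Psi$ tends to zero in $L_2$. Squaring and using (13) as before completes the proof. $\square$

### C. Proof of Lemma 1

Let $A_0$ be the given model, so that $\|A_0\|_1\le2$. Let $E_v$ be the span of the functions of $x_v^n$ obtained by fixing the other arguments of $A_0$. Then $\dim E_v\le k$. Define

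$$b_v(x_v^n)=\max\{|u(x_v^n)|:u\in E_v,\ \|u\|_1\le1\}.$$

By Auerbach's lemma, $E_v$ has a basis $(u_l)$ with $\|u_l\|_1=1$ whose coordinate functionals have norm $1$. Thus $b_v\le\sum_l|u_l|$ and $\mathbb Eb_v\le k$. Applying the definition of $b_v$ to each argument in turn gives $|A_0|\le\|A_0\|_1\prod_vb_v$.

Set $A=A_0\prod_v\mathbb 1\{b_v\le\Gamma k\}$. It has dimension $k$ and satisfies both norm bounds. Since $P$ and $R$ have the same marginals, the removed set has $P^n$-probability at most $m/\Gamma$. The error is therefore at most $\eta+m/\Gamma=(1+\eta)/2$. If $A_0$ is symmetric, each $E_v$ is invariant under permutations of the samples, and so are $b_v$ and $A$. $\square$

### D. Proof of Lemma 2

We use hypercontractivity [22, Ch. 10]. Suppose that independent variables have all masses at least $\alpha$, and that $f$ is a sum of functions that each depend on at most $d$ of them. Then $\|f\|_q\le(q/\alpha)^{d/2}\|f\|_2$. The complex case follows from the real case because $\|f\|_q^2\le\|\operatorname{Re}f\|_q^2+\|\operatorname{Im}f\|_q^2$.

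Write $\Phi_t=\prod_{v\in B_t}\phi_{t,v}$ and $L_t=|N_t|$. Define a tensor $H$ with entries

$$\Big\langle A,\prod_t\prod_{v\in B_t}\phi_{t,v}(x_{v,i_{t,v}})\Big\rangle,\qquad i_{t,v}\in N_t,$$

where factor $v$ holds the indices $i_{t,v}$ with $v\in B_t$. It is obtained from $A$ by a linear map on each factor, so $\operatorname{rank}H\le k$. The test functions in these entries are orthonormal, and each involves at most $mM$ of the $x_{v,i}$. Hölder's inequality and hypercontractivity give

$$\|H\|\le(q/\alpha)^{mM/2}\|A\|_p.\tag{14}$$

The left side of (6) is $|\langle H,\bigotimes_tU_t\rangle|$, where $U_t=\sum_{i\in N_t}e_i^{\otimes B_t}$.

*1) Unrestricted case.* We have $\bigotimes_tU_t=G(D)$ with $D_B=\prod_{t:B_t=B}L_t$. So (6) follows from (3), (5) and (14).

*2) Symmetric case.* Let $\mathsf S_t$ average a tensor over simultaneous permutations of its indices in $N_t$. By assumption, $H$ is invariant under each such permutation.

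Fix $t$, and write $s=|B_t|$, $L=L_t$ and $\xi=e^{2\pi\mathrm i/s}$. Suppose that $L\ge s$. Choose $d_t=\lfloor L/s\rfloor$ disjoint tuples $(i(b,1),\dots,i(b,s))$ of distinct elements of $N_t$, and set

$$u_{t,b}=\frac1{\sqrt s}\sum_{l=1}^s\xi^le_{i(b,l)},\qquad V_t=\sum_{b=1}^{d_t}u_{t,b}^{\otimes B_t}.$$

The $u_{t,b}$ are orthonormal, so $\|V_t\|=\sqrt{d_t}$.

Expand $s^{s/2}u_{t,b}^{\otimes B_t}$ into $s^s$ terms. The $s$ terms with all indices equal have coefficient $1$, and $\mathsf S_t$ maps each to $U_t/L$. Every other term has an orbit of size at least $L(L-1)$, so its average has norm at most $\sqrt2/L$. Solving for $U_t$ gives

$$U_t=c_t\,\mathsf S_tV_t+W_t,\qquad c_t=\frac{s^{s/2}L}{s\,d_t}\le C,\qquad\|W_t\|\le C.$$

If $L<s$, set $c_t=0$, $V_t=0$ and $W_t=U_t$. By the invariance of $H$,

$$\Big\langle H,\bigotimes_tU_t\Big\rangle=\sum_{J\subseteq[M]}\Big\langle H,\bigotimes_{t\in J}c_tV_t\otimes\bigotimes_{t\notin J}W_t\Big\rangle.\tag{15}$$

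Consider a set $J$ whose term is nonzero. Fix the indices $i_{t,v}$ for $t\notin J$. For $t\in J$, contract each index $i_{t,v}$ with $u_{t,b_{t,v}}$. This gives a tensor $H'$ in the indices $b_{t,v}$, of rank at most $k$.

We claim that $H'$ is a scalar multiple of $G(D')$, where $D'_B=\prod_{t\in J:B_t=B}d_t$. A cyclic shift of the $b$-th tuple of $N_t$ multiplies $u_{t,b}$ by $\xi$ and fixes the other $u_{t,b'}$. It therefore multiplies an entry of $H'$ by $\xi^r$, where $r$ is the number of $v\in B_t$ with $b_{t,v}=b$. By invariance, the entry vanishes unless every such $r$ is $0$ or $s$. Thus $H'$ is supported on the support of $G(D')$. Exchanging tuples shows that its entries there are all equal, which proves the claim.

Since the term for $J$ is nonzero, $H'\ne0$ for some choice of the fixed indices. By (5),

$$k\ge\operatorname{rank}G(D')\ge\prod_{t\in J}d_t^{w_{B_t}}.$$

By the Cauchy–Schwarz inequality, the term has modulus at most

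$$C^M\|H\|\prod_{t\in J}d_t^{1/2}\le C^M\|H\|\sqrt k\prod_{t\in J}d_t^{(1-w_{B_t})/2}\le C^M\|H\|\sqrt k\prod_{t=1}^ML_t^{(1-w_{B_t})/2}.$$

Summing the $2^M$ terms of (15) and using (14) proves (6). $\square$

### E. Proof of Lemma 3

Suppose that $\beta<\tau$. On $0\le\operatorname{Re}z\le n$, the function $H_n(z)=e^{-\tau z}F_n(z/n)$ satisfies

$$|H_n(z)|\le2e^{-(\tau-\beta)\operatorname{Re}z}.$$

Fix $y>0$ with $2e^{-(\tau-\beta)y}<1-\eta'$. For $n>2y$, integrate $(H_n(z)-1)\,2y/(z^2-y^2)$ around this strip. The only residue is $H_n(y)-1$. The horizontal segments vanish at infinity, and the right boundary contributes at most a constant times $y/n$. Hence

$$|H_n(y)-1|\le\frac1\pi\int_{\mathbb R}|H_n(\mathrm iu)-1|\frac{y\,du}{u^2+y^2}+o(1).$$

The kernel $y/(\pi(u^2+y^2))$ has integral $1$, and $|H_n-1|\le3$. The reverse Fatou lemma gives $\limsup_n|H_n(y)-1|\le\eta'$. This contradicts the choice of $y$. $\square$

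### F. Proof of Theorem 1

The upper bounds are Proposition 2. For the lower bounds, let $k=k(n)$ be the optimal dimension in the case under consideration. Let $\Omega^*$ be the corresponding exponent, and let $r=\liminf_nn^{-1}\log k$. Let $A$ be the model supplied by Lemma 1.

Set $q=\log(1/\epsilon)$ and $1/p=1-1/q$. Then

$$\|A\|_p\le\|A\|_1^{1/p}\|A\|_\infty^{1/q}\le2(\Gamma k)^{m/q}.\tag{16}$$

*1) Test functions.* For $B\in\mathcal E$, let $\lambda_B=\max\{0,\ w_Bq-m\log q\}$. For $z\in\mathbb C$, define functions of one sample by

$$g_z=\sum_B\sinh(\lambda_Bz)\,h_B,\qquad\varphi_z=\frac14\sum_{B,B'}\Big(e^{-|\lambda_B-\lambda_{B'}|z}-e^{-(\lambda_B+\lambda_{B'})z}\Big)h_Bh_{B'}.$$

Let $T_z=(1+g_z)e^{-\varphi_z}$ and $F_n(z)=\langle A,T_z^{\otimes n}\rangle$. The function $F_n$ is entire and is bounded on $0\le\operatorname{Re}z\le1$. On this strip, $\|\varphi_z\|_\infty\le C\epsilon^2$.

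*2) The line $\operatorname{Re}z=0$.* For real $u$, we have $g_{\mathrm iu}=\mathrm i\sigma$ with $\sigma=\sum_B\sin(\lambda_Bu)h_B$. The product formula for sines gives $\operatorname{Re}\varphi_{\mathrm iu}=\sigma^2/2$. Hence $|T_{\mathrm iu}|^2=(1+\sigma^2)e^{-\sigma^2}\le1$, and

$$|F_n(\mathrm iu)|\le2,\qquad\big|F_n(\mathrm iu)-(\mathbb E_PT_{\mathrm iu})^n\big|\le\frac{1+\eta}2.\tag{17}$$

Also, $T_0=1$, and the derivative at zero is

$$T_0'=\sum_B\lambda_Bh_B-\frac12\sum_{B,B'}\min\{\lambda_B,\lambda_{B'}\}h_Bh_{B'}.$$

Therefore $(\mathbb E_PT_{\mathrm iu/n})^n\to e^{\mathrm i\tau u}$ with $\tau=\mathbb E_PT_0'$. By orthogonality, $\mathbb E_Ph_B=2I_B$ and $\mathbb E_P[h_Bh_{B'}]=2I_B\mathbb 1\{B=B'\}+O(\epsilon^3)$. Using Proposition 1(c), we obtain

$$\tau=\sum_B\lambda_BI_B+O(q\epsilon^3)\ge q\,\Omega^*(\mathbf I)-CI\log q.\tag{18}$$

*3) The line $\operatorname{Re}z=1$.* Let $K$ be the number of monomials with support in $\mathcal E$. For such a monomial $\Phi$ with support $B$, put $\theta_\Phi=K\sinh(\lambda_Bz)\langle\ell,\Phi\rangle$. Then

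$$1+g_z=\frac1K\sum_\Phi(1+\theta_\Phi\Phi),\qquad|\theta_\Phi|\le Kq^{-m}\epsilon^{1-w_B}.\tag{19}$$

The bound uses $|\sinh(\lambda_Bz)|\le e^{\lambda_B}$ when $\lambda_B>0$. When $\lambda_B=0$, we have $\theta_\Phi=0$.

Next, write $e^{-\varphi_z}=1+\sum_y(e^{-\varphi_z(y)}-1)\mathbb 1_y$, where $y$ ranges over the values of one sample. Multiplying by (19) gives

$$T_z=\sum_\kappa c_\kappa b_\kappa(1+\theta_\kappa\Phi_\kappa),\qquad\sum_\kappa|c_\kappa|\le1+C\epsilon^2.\tag{20}$$

There are at most $C$ indices $\kappa$, which we call colors. Each $b_\kappa$ is $1$ or some $\mathbb 1_y$. In particular, it is a product of single-variable functions bounded by $1$.

Expand $T_z^{\otimes n}$ by (20), and fix the colors $\kappa_1,\dots,\kappa_n$ of the samples. The model $A'=A\prod_ib_{\kappa_i}(x^{(i)})$ has dimension $k$ and $\|A'\|_p\le\|A\|_p$. In the symmetric case, it is invariant under permutations within each color class.

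Consider one class $N$, with parameters $\theta$, $\Phi$ and support $B$. For each $j\ge1$, assign the elements of $N$ independently and uniformly to groups $N_1,\dots,N_j$. A given $j$-element subset meets every group with probability $j!/j^j$. Hence

$$\prod_{i\in N}\big(1+\theta\Phi(x^{(i)})\big)=1+\sum_{j=1}^{|N|}\theta^j\frac{j^j}{j!}\,\mathbb E\prod_{t=1}^j\sum_{i\in N_t}\Phi(x^{(i)}),\tag{21}$$

where the expectation is over the assignment. Assignments with an empty group contribute zero. We also have

$$\frac{j^j}{j!}\le e^j,\qquad\prod_t|N_t|\le(n/j)^j\le\epsilon^{-2j}e^{n\epsilon^2}.$$

Multiply the expansions (21) over all classes, and apply Lemma 2 to $A'$ and each resulting term. The sum is at most $\sqrt k\,\|A\|_p$ times one factor per class. By (19), for small $\epsilon$ that factor is at most

$$e^{n\epsilon^2}\sum_{j\ge0}\big(Cq^{m/2}|\theta|\,\epsilon^{-(1-w_B)}\big)^j\le e^{n\epsilon^2}\sum_{j\ge0}(Cq^{-m/2})^j\le2e^{n\epsilon^2}.$$

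Summing over the colorings with (20), and using (16), yields

$$|F_n(z)|\le Ce^{CnI}(\Gamma k)^{1/2+m/q}\qquad\text{for }\operatorname{Re}z=1.\tag{22}$$

*4) Conclusion.* Pass to a subsequence on which $n^{-1}\log k\to r$. Take any $\beta>(\frac12+\frac mq)r+CI$, with the constant from (22). By (17), (22) and the three-lines theorem, $|F_n(z)|\le2e^{n\beta\operatorname{Re}z}$ on the strip for large $n$. Lemma 3 applies with $\eta'=(1+\eta)/2$ and gives $\beta\ge\tau$. By (18),

$$\Big(\frac12+\frac mq\Big)r\ge q\,\Omega^*(\mathbf I)-CI\log q.$$

Since $\Omega^*(\mathbf I)\le I$ and $2q=\log(1/I)-\log2$, we conclude that

$$r\ge\Omega^*(\mathbf I)\log\frac1I-CI\log\log\frac1I.$$

Increasing $C$ gives the stated bounds for all sufficiently large $n$. $\square$

## References

[1] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

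[2] X. Xu and L. Zheng, "Multivariate feature extraction," in *Proc. 58th Allerton Conference*, 2022.

[3] X. Xu and L. Zheng, "Neural feature learning in function space," *J. Mach. Learn. Res.*, vol. 25, 2024.

[4] X. Yuan, D. Tang, and S.-L. Huang, "Universal distributed feature extraction complementary to side information via H-score," arXiv:2610.16707, 2026.

[5] V. Strassen, "Gaussian elimination is not optimal," *Numer. Math.*, vol. 13, 1969.

[6] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[7] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[8] W. Liu, G. Xu, and B. Chen, "The common information of N dependent random variables," in *Proc. 48th Allerton Conference*, 2010.

[9] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," arXiv:2211.01788, 2022.

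[10] E. Chitambar, R. Duan, and Y. Shi, "Tripartite entanglement transformations and tensor rank," *Phys. Rev. Lett.*, vol. 101, 2008.

[11] P. Vrana and M. Christandl, "Entanglement distillation from Greenberger–Horne–Zeilinger shares," *Commun. Math. Phys.*, vol. 352, 2017.

[12] M. Christandl and J. Zuiddam, "Tensor surgery and tensor rank," *Comput. Complexity*, vol. 28, 2019.

[13] J. Alman and H. Zhang, "Generalizations of matrix multiplication can solve the light bulb problem," in *Proc. FOCS*, 2023.

[14] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, "The quantum communication complexity of sampling," *SIAM J. Comput.*, vol. 32, 2003.

[15] F. Coester and H. Kümmel, "Short-range correlations in nuclear wave functions," *Nucl. Phys.*, vol. 17, 1960.

[16] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, vol. 9, 1990.

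[17] E. M. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, vol. 83, 1956.

[18] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[19] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, vol. 78, 1975.

[20] Yu. V. Malykhin, "Widths and rigidity," *Sb. Math.*, vol. 215, 2024.

[21] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," in *Proc. SODA*, 2018.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
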